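# All, Half, or Nothing: How Much of an Ideal Desk-Rejection Can Be Recovered Efficiently

Claude

*Autonomous unpublished manuscript*

## Abstract

Many AI conferences allow each author at most $x$ submissions. Cao et al. call a desk-rejection *ideal* if every author loses exactly their excess papers, and they show that one need not exist. In this work, we ask what an efficient system can deliver when an ideal desk-rejection does exist. If nobody is more than one paper over the limit, linear programming and one coin flip protect all compliant authors and retain at least half of every other author's papers in expectation. Our main result is that one half is optimal: for every $x\ge3$, retaining a $1/2+\epsilon$ fraction on average is NP-hard. In hypergraph terms, for every $k\ge4$ it is NP-hard to find an independent set of density $1/2+\epsilon$ in a $k$-uniform hypergraph that has an exact hitting set. The proof combines the recent 2-to-1 games theorem with perfect completeness and a dimension-free moment form of Ehrhard's inequality. We also show that if authors may be two papers over the limit, it is NP-hard to leave even an $\epsilon$ fraction of them with any paper.

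## 1 Introduction

Submission limits are now common at AI conferences. CVPR 2025, for example, allowed 25 papers per author. Because papers are coauthored, enforcing one author's limit can harm many others. Cao et al. [CLL+25] formalized this problem and proposed the *ideal desk-rejection* as a benchmark. They showed that it can fail to exist with only three authors.

Nonexistence is not the only obstacle, since a conference also has to find its decision. This leads to our question:

> *If an ideal desk-rejection exists, what fraction of their papers can a polynomial-time system guarantee to the average author?*

Cao et al. single out authors who are just one or two papers over the limit as deserving protection. As Table 1 shows, these two cases behave very differently.

**Table 1.** Worst-case fraction of papers retained by the average author, for $x\ge3$, assuming $\mathsf P\ne\mathsf{NP}$.

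| Largest excess | Ideal desk-rejection | Best polynomial-time guarantee |
|---|---|---|
| $0$ | $1$ | $1$ |
| $1$ | $x/(x+1)$ | $1/2$ |
| $2$ | $x/(x+2)$ | $0$ |

We make two contributions.

- For excess one, we prove that the threshold is exactly $1/2$, independently of the limit $x\ge3$. The algorithm adapts a known method. The matching hardness theorem is our main technical result.
- For excess two, we prove that no positive constant is achievable. This adapts a recent hardness proof for three-colorable graphs [Ope26b].

**Roadmap.** Section 2 discusses earlier work, and Section 3 gives the definitions. Section 4 states the main theorem and treats excess one. Section 5 treats excess two. Section 6 is a case study, and Section 7 concludes. The hardness proofs are in the appendix.

## 2 Related Works

### 2.1 Desk-Rejection under Submission Limits

Our model and fairness metric come from [CLL+25]. Later work studies LP rounding on ICLR data [LSZ25] and quotas that depend on the number of coauthors [Sha26]. We know of no earlier study of approximation under the promise that an ideal solution exists.

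The paper [CLL+25] also asserts that its LP relaxation of group fairness is exact, which would conflict with our results. The assertion fails on its own three-author triangle with $x=1$. There the all-$1/2$ vector has objective value $3/2$, while the integer optimum is $1$.

### 2.2 Promise Constraint Satisfaction

If every author has $k=x+1$ papers, an ideal desk-rejection is a solution of a 1-in-$k$ SAT instance. Brakensiek and Guruswami [BG21] showed that such satisfiable instances can be two-colored efficiently with no monochromatic constraint. Our algorithm specializes their method. The dichotomy for symmetric Boolean promise problems [FKOS19] decides which relaxed conditions can be met for every constraint. It does not determine the best achievable density.

### 2.3 Independent Sets in Hypergraphs

Finding an independent set of constant density is NP-hard in hypergraphs with a small cover [DGKR05], in two-colorable 3-uniform hypergraphs [KS14, FMW26], and in three-colorable graphs [Ope26b]. Such a result cannot hold under an exact hitting set promise, where density $1/2$ is achievable. The factor $k/2$ for covering $k$-partite hypergraphs [GSS15] concerns a different problem: there an exact hitting set is given, and one seeks a cheaper cover.

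Our analysis uses smoothing [Kho02], couplings along 2-to-1 fibers in the spirit of [DMR09], and the invariance method [MOO10]. Our Gaussian lemma is a variant of the Ehrhard–Borell inequality [Bor08], proved by the interpolation method of Neeman and Paouris [NP20].

## 3 Preliminary

In this section, we fix notation in Section 3.1 and define the problem in Section 3.2.

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$, and $\mathrm{cl}(z)=\min\{z_+,1\}$. The standard normal distribution function is $\Phi$. The circle $\mathbb R/\mathbb Z$ is denoted by $\mathbb T$.

### 3.2 Problem Formulation

**Definition 3.1** (Submission limit problem [CLL+25]). There are $n$ authors, $m$ papers $p_1,\dots,p_m$, and a limit $x$. Author $a_i$ has a nonempty set $P_i$ of papers. A set $S$ of retained papers is *feasible* if $|S\cap P_i|\le x$ for all $i$. It is *ideal* if $|S\cap P_i|=\min\{x,|P_i|\}$ for all $i$. Its group fairness cost is
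$$\zeta_{\rm group}(S):=\frac1n\sum_{i\in[n]}\frac{|P_i\setminus S|}{|P_i|}.$$

An author is *compliant* if $|P_i|\le x$. The *excess* of an instance is $\max_i(|P_i|-x)_+$.

**Definition 3.2** (Recovery rate). Consider the instances with limit $x$ and excess at most $\Delta$ that have an ideal solution. We define $\mathrm{Rec}(x,\Delta)$ as the supremum of all $\alpha$ such that some polynomial-time algorithm finds, on every such instance, a feasible $S$ with $1-\zeta_{\rm group}(S)\ge\alpha$.

## 4 The Recovery Threshold

In this section, we state the main theorem in Section 4.1. We give the algorithm in Section 4.2 and the matching hardness result in Section 4.3.

### 4.1 Main Result

**Theorem 4.1** (All, half, or nothing). Assume $\mathsf P\neq\mathsf{NP}$.

- **Part 1.** $\mathrm{Rec}(x,0)=1$ for all $x\ge1$.
- **Part 2.** $\mathrm{Rec}(x,1)=1/2$ for all $x\ge3$.
- **Part 3.** $\mathrm{Rec}(x,\Delta)=0$ for all $x\ge1$ and $\Delta\ge2$.

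*Proof.* For Part 1, retain every paper. Part 2 follows from Proposition 4.2 and Theorem 4.3, and Part 3 from Theorem 5.1. In both parts, a better algorithm would distinguish the two cases of the hardness theorem, because its output can be checked. ∎

### 4.2 Recovering One Half

**Algorithm 1** (Coin-flip desk-rejection).

1. Let $\mathcal K$ be the set of $y\in[0,1]^m$ with $\sum_{p_j\in P_i}y_j=\min\{x,|P_i|\}$ for all $i$.
2. For each $j$, compute points $y^{j,+},y^{j,-}\in\mathcal K$ that maximize and minimize $y_j$. Call $p_j$ *fixed* if the two values agree, and *free* otherwise.
3. Find $t\in[m^2+1]$ such that $w:=\sum_j t^j(y^{j,+}-y^{j,-})$ is nonzero on every free paper.
4. Choose a uniform sign $\sigma$. Retain the papers fixed at $1$ and the free papers with $\sigma w_j>0$.

**Proposition 4.2.** Suppose the excess is at most one and an ideal solution exists. Then Algorithm 1 runs in polynomial time and returns a feasible set. Compliant authors lose nothing. Every other author keeps at least one paper, and at least half of their papers in expectation.

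*Proof.* Each free coordinate of $w$ is a nonzero polynomial in $t$ of degree at most $m$, so Step 3 succeeds. The indicator of an ideal solution lies in $\mathcal K$, so every fixed paper is treated as in that solution. All papers of compliant authors are fixed at $1$.

Now let $|P_i|=x+1$. If $P_i$ has no free paper, then $a_i$ keeps $x\ge(x+1)/2$ papers. Otherwise no paper of $P_i$ is fixed at $0$, since that would fix all the others at $1$. Each paper of $P_i$ therefore survives with probability at least $1/2$. On $P_i$, the vector $w$ is nonzero and sums to zero, so it takes both signs. Thus $a_i$ loses a paper and keeps a paper under either sign. ∎

The better of the two signs has $\zeta_{\rm group}\le1/2$, which gives $\mathrm{Rec}(x,1)\ge1/2$.

### 4.3 Hardness of Beating One Half

**Theorem 4.3** (Hardness for excess one, proved in Appendix A). Fix $x\ge3$ and $\epsilon>0$. For instances in which every author has exactly $x+1$ papers, it is NP-hard to distinguish the following cases.

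- **Yes.** An ideal solution exists, and it retains $\frac{x}{x+1}m$ papers.
- **No.** Every feasible $S$ has $\zeta_{\rm group}(S)\ge1/2-\epsilon$ and $|S|\le(1/2+\epsilon)m$.

The difficulty is that the constraints are exact linear equations. Parity-type and halfspace-type solutions can both reach density $1/2$, and the noise normally used to remove parities would destroy the ideal solution. We instead arrange an author's papers in pairs. A pigeonhole inequality within each pair removes the need to analyze high-degree structure. The remaining low-degree problem is Gaussian, and an Ehrhard-type inequality solves it at the same threshold $1/2$.

## 5 Two Papers over the Limit

In this section, we show that one more excess paper removes every constant guarantee.

**Theorem 5.1** (Hardness for excess two, proved in Appendix B). Fix $x\ge1$ and $\epsilon>0$. For instances in which every author has exactly $x+2$ papers, it is NP-hard to distinguish the following cases.

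- **Yes.** An ideal solution exists.
- **No.** Every feasible set leaves at least $(1-\epsilon)n$ authors with no paper.

The extra paper provides slack. An author with $x+1$ shared papers and one solo paper can be treated ideally whether one or two shared papers are rejected.

For $x=1$, the theorem follows from [Ope26b] by a simple gadget. For general $x$, we follow the construction and soundness strategy of [Ope26b]. We replace its antipodal pairs by regular polygons, and its alignment lemma by a short direct argument.

## 6 Case Study

**Example 6.1.** Take the CVPR limit $x=25$, and suppose an ideal desk-rejection exists. If every author submits 26 papers, Algorithm 1 retains at least 13 per author in expectation. Guaranteeing an average of 13.01 is NP-hard, although 25 is possible. If every author submits 27 papers, 25 is still possible, but it is NP-hard to leave even 1% of the authors with a paper.

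These are worst-case statements. Our hard instances have very long author lists, so they do not predict performance on real conference data.

## 7 Conclusion

We determined the recovery rate for every excess and every limit $x\ge3$. For $x=1$, Proposition 4.2 and a single author with two papers give $\mathrm{Rec}(1,1)=1/2$. The only value we leave open is $\mathrm{Rec}(2,1)$, which lies in $[1/2,2/3]$.

# Appendix

**Roadmap.** Appendix A proves Theorem 4.3, and Appendix B proves Theorem 5.1. Their notations are independent. In both, $k:=x+1$.

## A Missing Proofs in Section 4

We collect tools in Section A.1 and define a test distribution in Section A.2. We analyze its Gaussian analogue in Section A.3 and the test itself in Section A.4. Section A.5 gives the reduction.

### A.1 Tools from Earlier Work

A *2-to-1 game* is a bipartite multigraph whose edges $e=(v,u)$ carry maps $\pi_e:[2q]\to[q]$ with all fibers of size two. A labeling satisfies $e$ if $\pi_e$ sends the label of $v$ to the label of $u$. The *value* is the largest fraction of edges satisfied by a labeling.

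**Theorem A.1** ([Ope26a]). For every $\sigma>0$ there is $q$ such that it is NP-hard to distinguish 2-to-1 games of value $1$ from those of value at most $\sigma$.

**Fact A.2** (Smoothing). For any fixed $M$, we may also assume the following. For every $v$ and all labels $l\ne l'$, a random edge at $v$ has $\pi_e(l)=\pi_e(l')$ with probability at most $1/M$.

*Proof.* For each $i\in[M]$ and each tuple of edges $e_1,\dots,e_M$, join $(v_1,\dots,v_M)$ to $(i,v_1,\dots,u_i,\dots,v_M)$. The new map applies $\pi_{e_i}$ in coordinate $i$ and the identity elsewhere, so it is 2-to-1. Satisfiability is preserved. Conditioning on $i$ and the other edges shows that the value does not increase. Two distinct labels can collide for at most one $i$. ∎

**Fact A.3** (Hypercontractivity [MOO10, Section 3]). Consider independent centered random vectors. Suppose every linear form $\xi$ in a single vector satisfies $\|\xi\|_3\le\kappa\|\xi\|_2$. Let $Q$ be a polynomial of degree at most $D$ whose monomials contain at most one factor from each vector. Then $\|Q\|_3\le C(\kappa,D)\|Q\|_2$.

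### A.2 Basic Definitions

Let $k\ge4$ and $h=\lfloor k/2\rfloor$. Divide $[k]$ into $h$ *groups* $\{2i-1,2i\}$. If $k$ is odd, add $k$ to the last group. Let $\mu$ be the law of a subset of $[2q]$ that contains each label independently with probability $1/k$.

**Definition A.4** (Test distribution). Given a 2-to-1 map $\pi_G$ for each group $G$, we sample $R_1,\dots,R_k\subseteq[2q]$. Start with empty sets. Independently for each *block* $b\in[q]$, perform exactly one of these moves.

- For each $G$ and $j\in G$, with probability $1/k^2$, put both labels of $\pi_G^{-1}(b)$ in $R_j$.
- For each $G$ and ordered pair $j\ne j'$ in $G$, with probability $\frac{k-1}{k^2(|G|-1)}$, put the first label of $\pi_G^{-1}(b)$ in $R_j$ and the second in $R_{j'}$.

The group used is the *owner* of $b$.

The probabilities sum to one. Each $R_j$ receives both labels with probability $1/k^2$, and each label alone with probability $(k-1)/k^2$. Hence $R_j\sim\mu$, whatever the maps are.

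Let $\chi_l(R)=(k\mathbf 1[l\in R]-1)/\sqrt{k-1}$. A function $f:2^{[2q]}\to\{0,1\}$ has the orthonormal expansion $f=\sum_T\hat f(T)\prod_{l\in T}\chi_l$. For a degree bound $D$, put
$$\mathrm{Inf}_l(f):=\sum_{T\ni l,\ |T|\le D}\hat f(T)^2,\qquad\text{so that}\quad\sum_l\mathrm{Inf}_l(f)\le D.$$
Let $\mathrm{Col}(f,\pi)$ be the sum of $\hat f(T)^2$ over the sets $T$ with $|T|\le D$ on which $\pi$ is not injective.

### A.3 Gaussian Inequalities

Call a covariance matrix *balanced* if it has unit diagonal and its kernel is spanned by the all-ones vector.

**Lemma A.5** (Moment form of Ehrhard's inequality). Suppose the following conditions hold.

- $\Sigma$ is a balanced $g\times g$ matrix with least positive eigenvalue $\lambda$.
- $Z_1,\dots,Z_g\in\mathbb R^d$ are centered and jointly Gaussian, with covariance $\Sigma\otimes I_d$.
- The functions $a_j:\mathbb R^d\to[-K,K]$ are measurable, and $N\ge3+2gK^2/\lambda$.

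Then
$$\mathbb E\Big(\sum_j a_j(Z_j)\Big)_+^N\ \ge\ \Big(\sum_j\Phi^{-1}\big(\mathbb E\,\Phi(a_j(Z_j))\big)\Big)_+^N .$$

*Proof.* Write $Z_j=W_j(1)$ for a Brownian motion with covariance $\Sigma\otimes I_d$. Let $m_j(t)$ be the conditional expectation of $\Phi(a_j(Z_j))$ at time $t$. This martingale stays in $[\Phi(-K),\Phi(K)]$. For $t<1$ it is a smooth function of $(t,W_j(t))$, so $dm_j=\langle w_j,dW_j\rangle$ for some vectors $w_j$.

Put $\psi=\Phi^{-1}$, which satisfies $\psi''=\psi\cdot(\psi')^2$. Write $\psi_j=\psi(m_j)$, $U=\sum_j\psi_j$, and $v_j=\psi'(m_j)w_j$. By Itô's formula, the drift of $U_+^N$ is zero when $U\le0$. Otherwise it equals $\frac N2U^{N-2}$ times
$$(N-1)\sum_{j,j'}\Sigma_{jj'}\langle v_j,v_{j'}\rangle+U\sum_j\psi_j|v_j|^2. \tag{1}$$
Decompose $v_j=\bar v+u_j$ with $\sum_ju_j=0$, and let $V=\sum_j|u_j|^2$. The first term of (1) is at least $(N-1)\lambda V$. Completing the square, the second term equals
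$$\Big|U\bar v+\sum_j\psi_ju_j\Big|^2-\Big|\sum_j\psi_ju_j\Big|^2+U\sum_j\psi_j|u_j|^2\ \ge\ -2gK^2V,$$
where the inequality follows from Cauchy–Schwarz and $|\psi_j|\le K$. Thus (1) is nonnegative, and $U_+^N$ is a bounded submartingale. Comparing $t=0$ with $t\to1$ proves the lemma. ∎

**Lemma A.6** (Gaussian intersection). Suppose the following conditions hold.

- The collections $(s_j)_{j\in[k]}$ and $(t_j)_{j\in G}$, one for each group $G$, are independent. Each is distributed as in Lemma A.5.
- The sets $B_j\subseteq\mathbb R^{2d}$ have standard Gaussian measures $\beta_j$, and $0<\alpha\le1/4$.
- $\beta_{2i-1}+\beta_{2i}\ge1+4\alpha$ for all $i\in[h]$.
- If $k$ is odd, then $\beta_{k-2}+\beta_{k-1}+2\beta_k\ge2+4\alpha$.

Then $\Pr[(s_j,t_j)\in B_j\text{ for all }j]\ge c(\alpha)>0$. The constant depends only on $\alpha$ and the balanced matrices, and not on $d$.

*Proof.* The hypotheses give $\beta_j\ge2\alpha$, so $z_j:=\Phi^{-1}(\beta_j-\alpha)$ is finite. The interval $[-z_{2i},z_{2i-1}]$ has Gaussian measure $w=\beta_{2i-1}+\beta_{2i}-1-2\alpha\ge2\alpha$. The centered interval is the shortest one of this measure. Hence
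$$z_{2i-1}+z_{2i}\ge2z^*,\qquad z^*:=\Phi^{-1}\big(\tfrac{1+w}2\big)\ge\alpha.$$
In the group of size three, the last hypothesis gives $\beta_k-\alpha\ge(1-w)/2$, that is, $z_k\ge-z^*$. So $\sum_{j\in G}z_j\ge\alpha$ in every group.

Let $K_0=\Phi^{-1}(1-\alpha)$ and $K=kK_0$. Define $a_j=K_0$ on $B_j$ and $a_j=-K$ elsewhere. Put
$$b_j(t_j)=\Phi^{-1}\big(\mathbb E_{s_j}\Phi(a_j(s_j,t_j))\big).$$
Then $\mathbb E\,\Phi(b_j)\ge(1-\alpha)\beta_j\ge\Phi(z_j)$.

Fix $N$ large enough for all the matrices. Lemma A.5 gives $\mathbb E(\sum_{j\in G}b_j)_+^N\ge\alpha^N$. This sum is at most $K$, so it is at least $\alpha/2$ with probability at least $(\alpha/(2K))^N$. These events are independent across groups.

Fix values of the $t_j$ for which all these events hold. Applying Lemma A.5 to the $s_j$ gives $\mathbb E_s(\sum_ja_j)_+^N\ge(\alpha/2)^N$. The quantity $(\sum_ja_j)_+$ equals $K$ if every $(s_j,t_j)$ lies in $B_j$, and zero otherwise. We may therefore take $c(\alpha)=(\alpha/(2K))^{N(h+1)}$. ∎

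### A.4 Analysis of the Test

**Lemma A.7.** For every $k\ge4$ and $\epsilon\in(0,1/2)$ there are $D,\tau',\eta>0$, independent of $q$, with the following property. For each group $G$, let $f_G:2^{[2q]}\to\{0,1\}$ and $\Lambda_G=\{l:\mathrm{Inf}_l(f_G)\ge\tau'\}$. Suppose the following conditions hold.

- $\mathbb E_\mu f_G\ge1/2+\epsilon$ for all $G$.
- $\pi_G$ is injective on $\Lambda_G$ and $\mathrm{Col}(f_G,\pi_G)\le\eta^2/3$, for all $G$.
- The sets $\pi_G(\Lambda_G)$ are pairwise disjoint.

Then $p^*:=\Pr[f_G(R_j)=1\text{ for all }G\text{ and }j\in G]>0$.

*Proof.* Step 4 produces a constant $c_0>0$ that depends only on $k$ and $\epsilon$. Set $\eta=\min\{\epsilon/8,\ c_0/(k+3)\}$. Define
$$\Gamma(z):=\mathrm{cl}(z_k)\prod_{i\in[h]}\big(\mathrm{cl}(z_{2i-1})+\mathrm{cl}(z_{2i})-1\big)_+,$$
where the leading factor is omitted for even $k$. This function is 1-Lipschitz in each coordinate. Below, $G$ denotes the group of the index $j$ under discussion.

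**Step 1: Pigeonhole within each pair.** Let $\iota_b$, $b\in[q]$, be independent bits with mean $1-\delta$. Let $\mathcal F$ record these bits and the moves in the blocks with $\iota_b=1$. Let $\mathcal G$ also record all owners and, for odd $k$, the set $R_k$. Put
$$F_j=\mathbb E[f_G(R_j)\mid\mathcal F],\qquad\tilde F_j=\mathbb E[f_G(R_j)\mid\mathcal G].$$
Given $\mathcal G$, the $h$ pairs $(R_{2i-1},R_{2i})$ are independent. Both members of pair $i$ have value $1$ with probability at least $(\tilde F_{2i-1}+\tilde F_{2i}-1)_+$. Multiply these bounds, including the factor $f_G(R_k)$ for odd $k$. Replacing $\tilde F_j$ by $F_j$ and then conditioning on $\mathcal F$ gives
$$p^*\ge\mathbb E\,\Gamma(F)-\sum_{j\le2h}\|\tilde F_j-F_j\|_2. \tag{2}$$

Fix $j\le2h$ and a block with $\iota_b=0$. Given that $G$ owns the block and, for odd $k$, that $R_k$ receives nothing, all four traces of $R_j$ on the fiber remain possible. So no nonconstant function of this trace is determined by $\mathcal G$. By finite dimensionality, conditioning contracts mean-zero functions of the trace in $L^2$ by a factor $\rho=\rho(k)\in(0,1)$.

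Group the Fourier terms of $f_G$ by the set of blocks $\pi_G(T)$. Given $\iota$, these components remain orthogonal after conditioning. A component whose blocks all have $\iota_b=1$ cancels in $\tilde F_j-F_j$. Any other component vanishes in $F_j$, and in $\tilde F_j$ it is contracted by $\rho$ for each of its blocks with $\iota_b=0$. Averaging over $\iota$ gives
$$\|\tilde F_j-F_j\|_2^2\le E_j\big((1-\rho^2)\delta\big)-E_j(\delta),\qquad E_j(\delta):=\sum_T\hat f_G(T)^2(1-\delta)^{|\pi_G(T)|}\in[0,1].$$
These bounds telescope along $\delta=(1-\rho^2)^\nu$ for $1\le\nu\le\lceil k^2/\eta^2\rceil$. For one of these values, the squared errors sum to at most $\eta^2/k$. Fix that $\delta$. Then (2) and Cauchy–Schwarz give
$$p^*\ge\mathbb E\,\Gamma(F)-\eta.$$
All later constants are chosen to work for each of these finitely many values of $\delta$.

**Step 2: Truncation.** Put $Y_{j,l}=\iota_{\pi_G(l)}\chi_l(R_j)$. Then $F_j=\sum_T\hat f_G(T)\prod_{l\in T}Y_{j,l}$. These monomials are orthogonal, with squared norms $(1-\delta)^{|\pi_G(T)|}$.

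Choose $D$ with $(1-\delta)^{D/2}\le\eta^2/3$. Step 3 fixes a constant $\tau$ in terms of $k,\eta,D$. Choose $\tau'\le\tau$ with $2hD\tau'/\tau\le\eta^2/3$. Let
$$J_G=\{l:\mathrm{Inf}_l(f_G)\ge\tau\},\qquad J=\bigcup_G\pi_G(J_G).$$
Then $|J|\le hD/\tau$. By the injectivity and disjointness hypotheses, no label of $\pi_G^{-1}(J)\setminus J_G$ lies in $\Lambda_G$.

Obtain $Q_j$ from $F_j$ by deleting three kinds of terms:

- those with $|T|>D$;
- those for which $\pi_G$ is not injective on $T$;
- those for which $T$ meets $\pi_G^{-1}(J)\setminus J_G$.

Done in this order, each deletion removes squared norm at most $\eta^2/3$. Hence $\|F_j-Q_j\|_2\le\eta$.

**Step 3: Gaussian replacement.** Each block carries a centered vector of $2k$ variables $Y_{j,l}$, and these vectors are independent. For every $b\notin J$, replace its vector by an independent centered Gaussian vector with the same covariance. Call the resulting polynomials $Q'_j$.

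Make the replacements one at a time. Each $Q_j$ is affine in the vector being replaced. Its linear part $\Delta_{j,b}$ satisfies $\|\Delta_{j,b}\|_2^2\le2\tau$ and $\sum_b\|\Delta_{j,b}\|_2^2\le D$. For a test function with bounded third derivatives, the Taylor terms through order two have the same expectation before and after a replacement. By Fact A.3, the remainders total at most a constant times
$$\sum_{j,b}\|\Delta_{j,b}\|_2^3\le kD\sqrt{2\tau}.$$
This constant is independent of $q$ and $\tau$. The Lipschitz functions $\Gamma$ and $\mathrm{cl}$ are uniform limits of such test functions. So, for $\tau$ small enough,
$$p^*\ge\mathbb E\,\Gamma(Q')-(k+2)\eta,\qquad\mathbb E\,\mathrm{cl}(Q'_j)\ge\tfrac12+\epsilon-2\eta\ge\tfrac12+\tfrac{3\epsilon}4. \tag{3}$$

We next identify the covariance. For a fiber $\{l,l'\}$ with $l<l'$, put
$$s_j=\frac{Y_{j,l}+Y_{j,l'}}{\sqrt{2(1-\delta)}},\qquad t_j=\frac{Y_{j,l}-Y_{j,l'}}{\sqrt{2(1-\delta)}}.$$
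These variables have unit variance, and their covariances depend only on $k$.

Swapping the two labels within one group preserves the law of the move. It negates that group's $t_j$ and fixes all other variables. Hence $(s_j)_{j\in[k]}$ and the collections $(t_j)_{j\in G}$ are mutually uncorrelated, and their Gaussian versions are independent.

Every move gives $\sum_js_j=0$ and $\sum_{j\in G}t_j=0$. Moves of the first kind show that the $s_j$ satisfy no other linear relation. Moves of the second kind show the same for the $t_j$ within a group. All these covariance matrices are therefore balanced, as Lemma A.6 requires.

**Step 4: The influential blocks.** Condition on the bits and moves in $J$. Then $g_j:=\mathrm{cl}(Q_j')$ is a function of the Gaussian vectors $(s_j,t_j)$, which have one coordinate for each block outside $J$. Its mean has the form
$$m_j=M_G\big(\iota|_{\pi_G(J_G)},\ R_j\cap J_G\big),$$
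with the same function $M_G$ for all $j\in G$.

The labels of $J_G$ lie in distinct blocks. So the traces $R_j\cap J_G$, $j\in G$, are distributed as the first $|G|$ parts of a uniformly random assignment of $J_G$ to $k$ parts. Evaluate $M_G$ on all $k$ parts. By (3), the average of the $k$ values is at least $1/2+\epsilon/2$ with probability at least $\epsilon/4$. The values are exchangeable. Hence, with probability at least $\epsilon/(4\,k!)$, they have such an average and are also in nonincreasing order.

On that event, the largest two values and the largest four values each have at least that average. This is where we use $k\ge4$. We obtain
$$m_{2i-1}+m_{2i}\ge1+\epsilon,\qquad\text{and, in the group of size three,}\quad m_{k-2}+m_{k-1}+2m_k\ge2+2\epsilon. \tag{4}$$
Different groups use disjoint blocks of $J$. So (4) holds for all groups with probability at least $(\epsilon/(4\,k!))^h$.

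Assume (4), and put $\alpha=\epsilon/5$. For each $i$,
$$\int_0^1\big(\Pr[g_{2i-1}>z+\alpha]+\Pr[g_{2i}>1-z]\big)\,dz\ \ge\ m_{2i-1}+m_{2i}-\alpha.$$
Choose $z$ at which the integrand is at least the right side. Set $B_{2i-1}=\{g_{2i-1}>z+\alpha\}$ and $B_{2i}=\{g_{2i}>1-z\}$. For odd $k$, set $B_k=\{g_k>\alpha\}$, which has measure at least $m_k-\alpha$.

By (4), these sets satisfy the hypotheses of Lemma A.6. When all of them occur, $\Gamma(Q')\ge\alpha^{h+1}$. Therefore
$$\mathbb E\,\Gamma(Q')\ge c_0:=\Big(\frac{\epsilon}{4\,k!}\Big)^hc(\alpha)\,\alpha^{h+1}.$$
By (3), $p^*\ge c_0-(k+2)\eta>0$. ∎

### A.5 The Reduction

*Proof of Theorem 4.3.* We prove the theorem with $4\epsilon$ in place of $\epsilon$, for $\epsilon<1/2$. Take $D,\tau',\eta$ from Lemma A.7, and put $L=D/\tau'$. Use a game from Theorem A.1 and Fact A.2 with
$$\sigma<\frac{(\epsilon/2)^h}{h^2L^2},\qquad M\ge2L^2+\frac{6D^2}{\eta^2}.$$
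Random vertices are always chosen in proportion to their degrees.

**Construction.** Fix a constant $C$ such that every $C\mu(R)$ is an integer of size at least $k/\epsilon$. For each left vertex $v$ and each $R\subseteq[2q]$, create $C\deg(v)\mu(R)$ papers of *type* $(v,R)$.

Consider the following experiment.

1. Choose a right vertex $u$.
2. Choose independent edges $e_G=(v_G,u)$ at $u$, one for each group.
3. Sample $R_1,\dots,R_k$ by Definition A.4, using the maps of these edges.
4. Choose $k$ distinct papers uniformly, where the $j$-th has type $(v_G,R_j)$ for $j\in G$.

Each of the $k$ papers is marginally uniform among all papers. There are polynomially many outcomes, say $O$. For an outcome of probability $p$, create $\lceil pO/\epsilon\rceil$ authors with exactly those $k$ papers. A uniform author is then within total variation distance $\epsilon$ of the experiment. So every $S$ satisfies
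$$1-\zeta_{\rm group}(S)\le|S|/m+\epsilon. \tag{5}$$

**Yes case.** Given a satisfying labeling, reject the papers of type $(v,R)$ for which $R$ contains the label of $v$. This is a $1/k$ fraction of the papers. For any author, consider the block given by the label of $u$. The sets of its owner partition the corresponding fiber, and the other sets avoid their fibers. So the author loses exactly one paper.

**No case.** Let $S$ be feasible. Put $f_v(R)=1$ if $S$ contains at least $k$ papers of type $(v,R)$, and $f_v(R)=0$ otherwise. Then $|S|/m\le\mathbb E_v\mathbb E_\mu f_v+\epsilon$.

Suppose that $|S|/m>1/2+3\epsilon$. Then $\mathbb E_\mu f_v\ge1/2+\epsilon$ with probability at least $\epsilon$ over $v$. Let $\Lambda_v=\{l:\mathrm{Inf}_l(f_v)\ge\tau'\}$, which has size at most $L$. By smoothness and Markov's inequality, a random edge at $v$ violates the second hypothesis of Lemma A.7 with probability at most
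$$\frac{L^2}M+\frac{3D^2}{\eta^2M}\le\frac12.$$
By Jensen's inequality over $u$, all $h$ edges satisfy the first two hypotheses with probability at least $(\epsilon/2)^h$.

Now label each $v$ by a random member of $\Lambda_v$. Label each $u$ by choosing a random edge at $u$ and projecting a random member of its list. Empty lists give arbitrary labels. This labeling satisfies at most a $\sigma$ fraction of the edges. So the projected lists of two independent edges at $u$ meet with probability at most $L^2\sigma$. The third hypothesis therefore fails with probability less than $(\epsilon/2)^h$.

Some choice of edges thus satisfies all three hypotheses. Lemma A.7 gives a possible tuple of types, each having at least $k$ retained papers. Hence some author retains all $k=x+1$ papers, contradicting feasibility. So $|S|/m\le1/2+3\epsilon$, and (5) finishes the proof. ∎

## B Missing Proofs in Section 5

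We state two tools in Section B.1, prove a lemma on lists in Section B.2, and give the reduction in Sections B.3 and B.4. The layered phase spaces, the use of juntas, and the geometric coefficient law come from [Ope26b]. So does the idea of combining minimax with Ramsey's theorem.

### B.1 Tools from Earlier Work

Here we need only ordinary Label Cover [ALM+98, Raz98]. This is Theorem A.1 with arbitrary maps $\pi_e:\Sigma_L\to\Sigma_R$ between alphabets of constant size.

**Theorem B.1** ([Aus16, Theorem 1.1]). For all $L,\beta>0$ there is an integer $J(L,\beta)\ge1$ with the following property. In every dimension $d$, a function on $[0,1]^d$ that is $L$-Lipschitz for $\|\cdot\|_\infty$ is within $L^1$ distance $\beta$ of a function of at most $J(L,\beta)$ coordinates.

Suppose only that $|g(a)-g(b)|\le L\|a-b\|_\infty+\beta$ for all $a,b$. Then the conclusion holds with error $2\beta$, because $g$ is uniformly within $\beta$ of the $L$-Lipschitz function $a\mapsto\inf_b(g(b)+L\|a-b\|_\infty)$.

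### B.2 A Lemma on Lists

Let $\mathcal T=\{0,1/\ell,\dots,1\}^r$. Call $t\in\mathcal T$ *full* if some coordinate equals $1$. Write $t\prec t'$ if $\max\operatorname{supp}t<\min\operatorname{supp}t'$.

**Lemma B.2.** For all positive integers $C,\ell$ and rational $\eta_0\in(0,1)$, there are $r$ and a rational distribution $\mathcal D$ on $\mathcal T$ with the following property. Suppose finite sets $L(t),L'(t)$ satisfy these conditions.

1. $|L'(t)|\le C$ for all $t$.
2. $L(t)\subseteq L'(t')$ whenever $t'$ is obtained from $t$ by lowering one coordinate by $1/\ell$.
3. $L(t)\cap L(t')=\emptyset$ whenever $t\prec t'$ are both full.

Then $\Pr_{t\sim\mathcal D}[L(t)\ne\emptyset]\le3\eta_0$.

*Proof.* Let $\lambda=\eta_0/C$. Take independent $z_1,\dots,z_s$ with $\Pr[z_j=i/\ell]\propto\lambda^i$ for $0\le i\le\ell$. Choose $s\ge2$ so that some $z_j$ equals $1$ with probability at least $1-\eta_0$.

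**Step 1: Hidden cells.** We claim that, for large $r$, there is a random sequence $c_0<b_1<c_1<\dots<b_s<c_s$ in $[r]$ such that all functions $\kappa_1,\dots,\kappa_s$ with values in $\{0,\dots,r\}$ satisfy
$$\sum_j\Pr\big[\kappa_j((b_i)_{i\ne j})\in(c_{j-1},c_j]\big]\le\eta_0. \tag{6}$$
By the minimax theorem, it suffices to find one good sequence against any distribution on $(\kappa_j)$. The resulting law can be taken rational.

Fix an integer $d\ge2s/\eta_0$. Color each sequence by its $s$ probabilities, rounded down to multiples of $1/d$. For large $r$, Ramsey's theorem gives a homogeneous set of size $2s+3d$. Fix $j$. Within that set, hold all entries except $c_{j-1},b_j,c_j$ fixed, leaving room for $d$ successive choices of this triple. The resulting cells $(c_{j-1},c_j]$ are disjoint, so one has probability at most $1/d$. By homogeneity, the $j$-th probability is at most $2/d$ for every sequence in the set. This proves (6).

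**Step 2: The distribution.** Independently of $z$, draw such a sequence. Set $t_{b_j}=z_j$, and set all other coordinates to zero.

For an element $a$, consider the intervals $[\min\operatorname{supp}t,\max\operatorname{supp}t]$ over all full $t$ with $a\in L(t)$. By condition 3 they intersect pairwise, so they share a point $\kappa(a)$. If there is no such $t$, put $\kappa(a)=0$. For each full $t$ with a nonempty list, fix $a(t)\in L(t)$. For such a sampled $t$, the point $\kappa(a(t))$ lies in some cell $(c_{j-1},c_j]$.

If $z_j=0$, then given $z$, the vector $t$ depends only on $(b_i)_{i\ne j}$. By (6), this case has total probability at most $\eta_0$.

If $z_j>0$, lower it by $1/\ell$ to obtain $t'$. By condition 2, cell $j$ meets $\kappa(L'(t'))$. Lowering $z_j$ is injective and multiplies the probability of an outcome by $1/\lambda$. So this case has total probability at most
$$\lambda\sum_j\Pr[\text{cell }j\text{ meets }\kappa(L'(t))]\le\lambda C=\eta_0.$$
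Finally, $t$ fails to be full with probability at most $\eta_0$. ∎

### B.3 A Gap for Rotations

**Lemma B.3.** Fix a positive integer $N$ and a rational $\eta\in(0,1)$. A polynomial-time reduction from 3SAT outputs a finite set $Y$, a pseudometric $\mathrm{dist}$ (with $\infty$ allowed), and a probability measure $\nu$. The group $(\frac1N\mathbb Z)/\mathbb Z$ acts freely on $Y$ and preserves both.

- **Yes.** Some 1-Lipschitz $\varphi:Y\to\mathbb T$ satisfies $\varphi(y+\alpha)=\varphi(y)+\alpha$ for all $y,\alpha$.
- **No.** Every 1-Lipschitz $f:Y\to[0,1]$ satisfies $\mathbb E_\nu|f(y+\alpha)-f(y)|\le\eta$ for all $\alpha$.

*Proof.* Put
$$\eta_0=\eta/20,\qquad\tau=\eta_0/J(1,\eta_0),\qquad C=J(1,\tau/10),\qquad\ell=\lceil8/\tau\rceil.$$
Take $r$ and $\mathcal D$ from Lemma B.2. Put $\beta=\eta_0\tau/(4|\mathcal T|)$ and $C'=J(r,\beta)$. Let $P\ge1/\beta$ be a multiple of $N$. Use Label Cover with $\sigma=\eta_0/(|\mathcal T|C')^2$.

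**Construction.** A *chain* is a tuple of edges $e_i=(v_i,u_i)$, $i\in[r-1]$. Its question at layer $j\in[r]$ is
$$q_j=(u_1,\dots,u_{j-1},v_j,\dots,v_{r-1}),$$
with answer set $M_j=\Sigma_R^{j-1}\times\Sigma_L^{r-j}$. Its edges induce maps $\pi_{ij}:M_i\to M_j$ for $i\le j$.

Let $Y$ consist of all pairs $(q_j,\theta)$ with $\theta\in((\frac1P\mathbb Z)/\mathbb Z)^{M_j}$. Link points with the same question by their sup distance on the circle. For every chain, link $(q_j,\theta)$ to $(q_i,\theta\circ\pi_{ij})$ with length zero. Let $\mathrm{dist}$ be the shortest-path distance. A rotation adds $\alpha$ to every coordinate.

To sample from $\nu$, independently choose a uniform chain, $t\sim\mathcal D$, uniform $\theta^j\in[0,1)^{M_j}$, and uniform $\omega\in[0,1)^{M_r}$. Output
$$y=\Big(q_1,\ \Big\lfloor\omega\circ\pi_{1r}+\sum_jt_j\,\theta^j\circ\pi_{1j}\Big\rfloor_P\Big),$$
where $\lfloor\cdot\rfloor_P$ rounds down to the grid modulo $1$. The term $\omega$ makes $\nu$ invariant. Given the chain and $t$, the probabilities are volumes of rational polyhedral sets of constant complexity. So $\nu$ is computable in polynomial time.

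**Yes case.** Let $\varphi$ evaluate $\theta$ at the answer given by a satisfying labeling. It commutes with rotations and expands no link.

**No case.** For a fixed chain and fixed $\theta=(\theta^j)$, write $H_t(\omega)=f(y)$. This function is 1-Lipschitz up to an additive $1/P$. Let $I_a(t)$ be the expected absolute change in $H_t$ when $\omega_a$ is resampled. Put
$$L(t)=\{a:I_a(t)\ge\tau\},\qquad L'(t)=\{a:I_a(t)\ge\tau/2\}.$$
By Theorem B.1, all but $C$ coordinates have $I_a(t)\le4\tau/10$. This gives condition 1 of Lemma B.2. Lowering one coordinate of $t$ changes $H_t$ by at most $1/\ell+1/P\le\tau/4$ everywhere. This gives condition 2.

We show that condition 3 holds with probability at least $1-2\eta_0$. For full $t$, regard $F_t:=H_t(0)$ as a function of $(\theta^j)_{j\in\operatorname{supp}t}$. Let $i$ and $i'$ be the first and last indices in the support. By the zero-length links, $F_t$ is determined by $q_i$ and the edges $e_i,\dots,e_{i'-1}$. It is $r$-Lipschitz up to an additive $1/P$. By a fixed rule applied to these data, choose an approximation on at most $C'$ coordinates with error $2\beta$.

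Let $j$ be the first index with $t_j=1$. Let $\Lambda(t)\subseteq M_j$ be the chosen coordinates within $\theta^j$. The value $H_t(\omega)$ is obtained from $F_t$ by adding $\omega\circ\pi_{jr}$ to $\theta^j$ modulo $1$, which preserves the uniform law. So, on average over $\theta$, the function $H_t$ is within $2\beta$ of a function of the coordinates $\pi_{jr}(\Lambda(t))$. By Markov's inequality,
$$\Pr\big[L(t)\not\subseteq\pi_{jr}(\Lambda(t))\big]\le4\beta/\tau=\eta_0/|\mathcal T|.$$

Now let $t\prec t'$ be full, with $i'=\max\operatorname{supp}t$. Fix all edges except $e_{i'}$. Then $\Lambda(t)$ depends only on $v_{i'}$, and $\Lambda(t')$ depends only on $u_{i'}$. If their images in $M_r$ meet, then their entries in position $i'$ include a pair of labels that satisfies $e_{i'}$. Choosing random list members shows that this has probability at most $C'^2\sigma$. Union bounds over $t$ and over $(t,t')$ prove the claim about condition 3.

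Lemma B.2 now gives $\Pr[L(t)\ne\emptyset]\le5\eta_0$. Suppose $L(t)=\emptyset$. Approximate $H_t$ within $2\eta_0$ on $J(1,\eta_0)$ coordinates. Resample these coordinates one at a time, and then resample all the others. For independent $\omega,\omega'$, this shows
$$\mathbb E|H_t(\omega)-H_t(\omega')|\le J(1,\eta_0)\tau+4\eta_0=5\eta_0.$$
The overall expectation is thus at most $10\eta_0$. Since $\omega+\alpha$ is also uniform modulo $1$, the triangle inequality gives the bound $20\eta_0=\eta$. ∎

### B.4 The Reduction

*Proof of Theorem 5.1.* Put $\lambda=\frac{k-1}{k+1}$. Fix a rational $\xi>0$ such that
$$\frac{k-2}k\le\lambda-2\xi\qquad\text{and}\qquad\lambda+2\xi\le\frac{k-1}k.$$
Choose $\eta$ and an integer $Q$ with $(k+1)(k\eta/\xi+k/Q)\le\epsilon/2$. Apply Lemma B.3 with $N=k(k+1)$.

**Construction.** The shared papers are $Y\times[Q]$. There are two kinds of authors, each with $k+1=x+2$ papers.

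- For each $y$ and each tuple of distinct papers $(y_j,c_j)$, $0\le j<k$, with $\mathrm{dist}(y_j,y+j/k)\le\xi$, create a *guard author*. This author has those $k$ papers and one solo paper.
- For each $(y,c)$, create $\lceil M\nu(y)\rceil$ *orbit authors* with the papers $(y+\frac j{k+1},c)$, $0\le j\le k$.

Take $M$ polynomially large. Then a uniform author is within total variation distance $\epsilon/2$ of an orbit author with $y\sim\nu$ and uniform $c$.

**Yes case.** Retain $(y,c)$ exactly when $\varphi(y)\in[0,\lambda)$. Every orbit author keeps exactly $k-1=x$ papers.

For a guard author, the values $\varphi(y_j)$ are within $\xi$ of $k$ equally spaced points. The arc $[-\xi,\lambda+\xi)$ contains at most $k-1$ of these points, and the arc $[\xi,\lambda-\xi)$ contains at least $k-2$. So the author keeps $x-1$ or $x$ shared papers. Retaining the solo paper in the first case gives an ideal solution.

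**No case.** Let $S$ be feasible, and let $A$ be the set of $y$ with at least $k$ retained copies. Put $f=\min\{1,\mathrm{dist}(\cdot,A)\}$. For every $y$, some $j$ has $f(y+j/k)>\xi$, since otherwise a guard author would keep $k>x$ papers. As $f$ vanishes on $A$, we get
$$\xi\,\nu(A)\le\sum_{j=0}^{k-1}\mathbb E_\nu|f(y+j/k)-f(y)|\le k\eta.$$
A paper $(y,c)$ with $y\sim\nu$ and uniform $c$ is therefore retained with probability at most $k\eta/\xi+k/Q$. By invariance of $\nu$ and a union bound, the corresponding orbit author keeps some paper with probability at most $\epsilon/2$. Hence at most an $\epsilon$ fraction of all authors keep any paper. ∎
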